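# Recurrence and Limit Cycles of Φ-Hedge in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Jin, Mei, Song and Yu showed that Φ-Hedge for the trigger regret in extensive-form games is Online Mirror Descent over policy modifications, followed by a fixed-point step. In continuous time, ordinary mirror descent preserves volume, and is Poincaré recurrent in zero-sum games with a fully mixed equilibrium. We ask whether these properties survive the fixed-point step.

When each player decides once per episode they do, for a volume whose density is a spanning-tree polynomial of the weights. This proves recurrence for internal-regret Hedge and for the Blum–Mansour swap-regret dynamics. On trees with $H$ layers and $A$ actions, we show that an invariant density exists if and only if $H=1$ or $H=A=2$. Recurrence itself can also fail. We construct a zero-sum game with a fully mixed equilibrium, in which one player has root triggers, where an open set of initial states is attracted to limit cycles although energy is exactly conserved.

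## 1 Introduction

Extensive-form games (EFGs) model sequential interaction under imperfect information. A standard solution concept for them is the extensive-form correlated equilibrium (EFCE) [2]. The average play approaches the set of EFCEs when every player has small *trigger regret* [3, 4].

Bai et al. [1] minimize the trigger regret with Φ-Hedge, which keeps exponential weights on policy modifications and plays a fixed point of their average. They prove that the weight update is Online Mirror Descent (OMD) with a dilated entropy, and call the algorithm EFCE-OMD.

For ordinary mirror descent, much more is known than a regret bound. In a zero-sum game with a fully mixed equilibrium, almost every continuous-time orbit returns arbitrarily close to its starting point [9, 10, 11]. The proof combines a conserved energy, which bounds the orbits, with preservation of volume, which rules out attractors.

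Volume is preserved because the velocity of a player's state is its loss vector $\ell$, and this depends only on the other players. The argument does not apply to EFCE-OMD. Its mirror descent step is driven by the matrix $\ell\mu^\top$, where the fixed point $\mu$ depends on the player's own state. This leads to the question:

> *Does the equivalence between Φ-Hedge and mirror descent extend to their long-run dynamics?*

We show that the answer depends on the game tree. All of our results concern the continuous-time limit of the algorithms.

- We find an invariant density for one-layer trees, which include normal-form and Bayesian games (Section 3.1). It is the total weight of the rooted spanning trees of the Markov chain whose fixed point is played. The formula also covers the Blum–Mansour algorithm with general regularizers.

- We show that orbits in zero-sum games with a fully mixed equilibrium are bounded on every tree. Recurrence follows whenever invariant densities exist (Section 3.2). To our knowledge, this is the first recurrence theorem for no-internal-regret or no-swap-regret dynamics with more than two actions.

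- We determine exactly which trees in the model of [1] admit an invariant density for EFCE-OMD (Section 4).

- We construct a zero-sum game in which EFCE-OMD has attracting limit cycles (Section 5). Recurrence excludes this behavior for mirror descent on policies.

### 1.1 Related work

**Φ-regret minimization.** The fixed-point method and Φ-Hedge are developed in [5, 4], and the standard swap-regret algorithm is due to Blum and Mansour [6]. For the external regret, normal-form Hedge can be run efficiently on a tree [7] and coincides with OMD with dilated entropy [1]. Optimistic algorithms attain logarithmic trigger regret and linear swap regret in self-play [18, 19]. These results concern time averages rather than trajectories.

**Recurrence of learning dynamics.** Volume preservation for replicator dynamics is classical; see [8]. Recurrence in zero-sum games was proved for replicator dynamics in [9] and for Follow-the-Regularized-Leader (FTRL) in [10]. It was extended to imperfect-information games [11], periodic games [12], harmonic games [13], and lossless learners driven by cumulative payoffs [14]. We use the same combination of energy and volume, but none of these works has a fixed-point step.

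**Trajectories of no-swap-regret dynamics.** Piliouras et al. [15] study the Φ-regret of replicator dynamics in $2\times2$ games. Paes Leme, Piliouras and Schneider [16] show that identically initialized no-swap-regret learners spend most rounds near equilibrium in almost all symmetric zero-sum games, and that asymmetry can destroy this. For the flows in Section 3.1 and games with a fully mixed equilibrium, we show that the non-equilibrium starts from which play converges to equilibrium form a null set.

**Techniques.** Anagnostides et al. [17] used the Markov chain tree theorem to bound the regret of optimistic internal-regret Hedge. The normalizing constant in that representation is our density. Section 5 uses classical first-order averaging [21]. Attractors in energy-conserving systems are known in nonholonomic mechanics [22], an analogy that guided our construction.

## 2 Preliminaries

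### 2.1 Game trees and trigger modifications

**Trees and policies.** A player's tree has a finite set of information sets (infosets), each with a finite action set. We write $\mathcal C(x,a)$ for the children of the sequence $(x,a)$, $\mathcal X_1$ for the first layer of infosets, and $x'\prec x$ if $x'$ is a proper ancestor of $x$.

Policies are in sequence form: $\mu(x,a)$ is the product of the player's action probabilities up to and including $(x,a)$, and $\mu(x)=\sum_a\mu(x,a)$. They form a polytope $\Pi$. A policy is *fully mixed* if all its entries are positive. Its expected loss is $\langle\mu,\ell\rangle$, where $\ell$ is determined by the other players.

The model of [1] is the class of *$(H,A)$-trees*. These have $H$ layers, $A\ge2$ actions at each infoset, and at least one child for each sequence above the last layer.

**Trigger modifications.** Let $\mathcal V^x$ be the set of deterministic policies on the subtree rooted at $x$. Let $E_{\succeq xa}$ and $E_{\succeq x}$ be the coordinate projections onto the subtrees of $(x,a)$ and of $x$. For $v\in\mathcal V^x$, define
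$$\phi_{xa\to v}\,\mu=\mu-E_{\succeq xa}\mu+\mu(x,a)\,v .$$
We denote the family of these maps by $\Phi_0$, omitting those that act as the identity on $\Pi$ since they do not affect play.

If the tree begins with a single forced move, the modifications triggered there are the constant maps $\mu\mapsto v$. These are the *root triggers*, which [1] mentions as an optional addition to $\Phi_0$.

### 2.2 The Φ-Hedge flow

A *potential* is a smooth function $\Psi:\mathbb R^{\Phi_0}\to\mathbb R$ with positive partial derivatives, such that $\max_\phi R_\phi$ is bounded above on each sublevel set. The learner's state is $R\in\mathbb R^{\Phi_0}$ and its weights are $w=\nabla\Psi(R)$. It plays the solution $\mu\in\Pi$ of
$$\sum_{\phi\in\Phi_0}w_\phi(\phi\mu-\mu)=0, \tag{1}$$
and its state evolves by
$$\dot R=Y_\ell(R),\qquad Y_\ell(R)_\phi=\langle\mu-\phi\mu,\ell\rangle . \tag{2}$$

For $\Psi(R)=\sum_\phi e^{R_\phi}$, the Euler scheme for (2) with step $\eta$, started at $R=0$, is exactly EFCE-OMD. We call this case the *EFCE-OMD flow*. Other initial states correspond to nonuniform initial weights.

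**Lemma 1 (Regularity).** *For positive weights, (1) has a unique solution in $\Pi$. It is a smooth rational function of $w$.*

The proof is in Appendix B.1.

**Definition 2 (Conservative flow).** The flow (2) is *conservative* if there is a positive $C^1$ function $\rho$ on $\mathbb R^{\Phi_0}$ with $\operatorname{div}(\rho Y_\ell)=0$ for every $\ell$. We call $\rho$ an *invariant density*.

This property belongs to one learner and does not refer to a game. The loss of player $i$ does not depend on its own state $R^i$. Hence conservative learners preserve the measure $\prod_i\rho_i(R^i)\,dR^i$ in every game.

## 3 Conservation laws and recurrence

### 3.1 An invariant density for one-layer trees

On a one-layer tree, each modification replaces an action $a$ by an action $b\neq a$ at one infoset $x$. Call $\Psi$ *local* if it is a sum, over sequences $(x,a)$, of functions of $(R_{xa\to b})_b$. There are two main examples.

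- The EFCE-OMD potential is local. On a single infoset it gives internal-regret Hedge [5].
- The Blum–Mansour algorithm runs one copy of FTRL for each action. Its potential is $\sum_{x,a}h_{xa}^*(R_{xa\to\cdot})$, with the convention $R_{xa\to a}=0$. Here $h_{xa}$ is any bounded regularizer on the simplex whose conjugate is smooth with positive gradient, such as the Shannon or Tsallis entropy.

Regard $w_{xa\to b}$ as the weight of an edge $a\to b$ on the actions of $x$. Let $\tau_x(a)$ be the sum, over spanning trees directed toward $a$, of the product of their edge weights. Let $\tau_x=\sum_a\tau_x(a)$.

**Theorem 3 (Spanning-tree density).** *On a one-layer tree, the flow of every local potential is conservative, with density $\rho=\prod_x\tau_x$.*

*Proof.* By (1) and the Markov chain tree theorem, $\mu(x,a)=\tau_x(a)/\tau_x$. Therefore
$$(\rho Y_\ell)_{xa\to b}=\big(\ell(x,a)-\ell(x,b)\big)\,\tau_x(a)\prod_{x'\ne x}\tau_{x'} .$$
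By locality, $R_{xa\to b}$ affects only the edges leaving $a$ at $x$. A tree directed toward $a$ has no such edge. So each coordinate of $\rho Y_\ell$ is independent of the corresponding coordinate of $R$, and the divergence vanishes. ∎

### 3.2 Recurrence in zero-sum games

Conservation of energy holds on every tree. It rests on the following lemma, proved in Appendix B.2.

**Lemma 4 (Positive decomposition).** *On any tree and for any fully mixed $\mu^\star$, there are strictly positive $(\alpha_\phi)_{\phi\in\Phi_0}$ such that $\sum_\phi\alpha_\phi(\mu-\phi\mu)=\mu-\mu^\star$ for all $\mu\in\Pi$.*

A state is *recurrent* if its orbit returns to each of its neighborhoods at arbitrarily large times.

**Theorem 5 (Recurrence).** *Suppose both players follow flows of the form (2) in a two-player zero-sum EFG with a fully mixed Nash equilibrium. Then every orbit is bounded. If both flows are conservative, then Lebesgue-almost every initial state is recurrent.*

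The proof is in Appendix B.3. In the conservative case, for almost every initial state whose policy profile is not an equilibrium, play does not converge to the set of equilibria. By Theorem 3, this applies to internal-regret Hedge and to Blum–Mansour.

## 4 Trees on which EFCE-OMD is conservative

On deeper trees, modifications triggered at an ancestor act as restarts in the Markov chain of an infoset. The restart rate can vary while the local weights stay fixed, and this usually destroys the invariant density.

**Theorem 6 (Classification).** *The EFCE-OMD flow on an $(H,A)$-tree is conservative if and only if $H=1$ or $H=A=2$.*

The proof is in Appendix C. For $H=A=2$, the density is a product over first-layer infosets. The factor of $x$ is the total weight of the modifications that change the action at $x$. Theorem 5 therefore gives recurrence on these trees too.

**Overview of techniques.** For the negative direction we use losses that treat several actions identically. Along symmetric orbits, the weight $q$ of the modifications that exchange these actions has no effect on play. It does affect how nearby orbits separate. We show that the divergence, as a rational function of the restart rate, has a pole that moves with $q$. No density can compensate for such a pole.

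## 5 Limit cycles in a zero-sum game

The lack of an invariant density does not by itself contradict recurrence. We now give a game in which recurrence fails.

**The game.** The parameters are positive integers $J,n$ and reals $\varepsilon>0$, $p\in(0,1)$.

Player 1 makes a forced move and then arrives at one of two infosets. At $x_1$ it chooses from $\{+,-\}$, and at $x_2$ it chooses from $\{1,2,3\}$. Write $y=\mu(x_1,+)$ and $\pi_i=\mu(x_2,i)$.

Player 2 has a one-layer tree of binary infosets $j$, and plays action 1 at $j$ with probability $\nu_j$. Each $j$ has a label $\kappa_j\in\{-J,\dots,J\}\times\{\pm1\}$, and each label is used $n$ times.

Chance selects the players' infosets independently and uniformly. The terminal payoffs are chosen so that player 1's expected loss, which is player 2's gain, equals
$$\mathcal L(\mu,\nu)=\sum_j\nu_j\Big[\kappa_{j,1}\big(y-\tfrac12\big)+\varepsilon\,\kappa_{j,2}(\pi_1-p)\Big]. \tag{3}$$
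Since $\sum_j\kappa_j=0$, the profile $y=\frac12$, $\pi=(p,\frac{1-p}2,\frac{1-p}2)$, $\nu_j=\frac12$ is a fully mixed equilibrium. Rescaling the payoffs into $[0,1]$ only rescales time.

**Main result.**

**Theorem 7 (Attracting limit cycles).** *Let both players follow the EFCE-OMD flow in the game (3). For suitable $J,n,\varepsilon,p$, there is a nonempty open set of initial states from each of which:*

1. *the orbit converges exponentially fast to a periodic orbit along which the policies are not constant;*
2. *the policy profile eventually stays at a positive distance from its initial value.*

*In particular, no state in this set is recurrent.*

The proof is in Appendix D. The limiting cycle depends on the initial state through conserved quantities. Fixing them leaves a five-dimensional manifold, in which the cycle is isolated and attracting.

Player 1's modifications are the root triggers together with the modifications of a one-layer tree. The first family alone gives normal-form Hedge, which is recurrent [10]. The second alone is recurrent by Theorems 3 and 5. The limit cycles come from using both.

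**Overview of techniques.** A fast oscillation at $x_1$ modulates the weight $w_+$ of a root trigger, which is the restart rate at $x_2$. Actions 2 and 3 have equal losses. Suppose the modifications $2\to1$ and $3\to1$ have weights close to $r$, and let $\zeta$ be the difference of their log-weights. In the regime we use, to first order in $\zeta$,
$$d\log|\zeta|=-\frac{dr}{w_++r}.$$
The right side is not an exact differential, so a closed loop in the $(w_+,r)$-plane can shrink $\zeta$. We choose player 2's initial state so that self-play performs such a loop and contracts the other three transverse directions as well. After averaging, this reduces to the linear independence of five functionals.

## 6 Conclusion

The fixed-point step of Φ-Hedge keeps the energy conservation of mirror descent on every tree. Among $(H,A)$-trees, it keeps an invariant density only when $H=1$ or $H=A=2$. Thus the standard internal-regret and swap-regret flows are recurrent in zero-sum games with a fully mixed equilibrium, while EFCE-OMD can have attracting limit cycles.

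Our example uses root triggers and nonuniform initial weights. We have not shown that recurrence fails on every nonconservative $(H,A)$-tree. It also remains open whether EFCE-OMD can converge to a fully mixed equilibrium from an open set of non-equilibrium states.

## Appendix A. Technical tools

**Markov chain tree theorem [20].** In a finite Markov chain with positive transition rates, the stationary probability of $a$ is proportional to the total weight of the spanning trees directed toward $a$.

**Liouville's formula [23].** The Jacobian determinant of the time-$t$ map of a smooth vector field $Y$ is $\exp\int_0^t\operatorname{div}Y$, with the integral taken along the orbit. Consequently, the flow preserves $\rho\,dR$ if $\operatorname{div}(\rho Y)=0$.

**Poincaré recurrence [23].** If a continuous flow on a compact metric space preserves a finite Borel measure, then almost every point is recurrent.

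## Appendix B. Proofs for Sections 2 and 3

### B.1 Proof of Lemma 1

Let $W_x$ be the total weight of the modifications triggered at sequences on the path to $x$. Let $Q_x(a,b)$ be the total weight of those triggered at $(x,a)$ that play $b$ at $x$. Coordinate $(x,b)$ of (1) reads
$$\Big(W_x+\sum_{a\ne b}Q_x(b,a)\Big)\mu(x,b)=\sum_{a\ne b}Q_x(a,b)\mu(x,a)+\sum_{x'\prec x}\sum_{a',v}w_{x'a'\to v}\,\mu(x',a')\,v(x,b). \tag{4}$$
A solution in $\Pi$ exists by Brouwer's theorem.

Suppose a nonzero vector $d$ in the tangent space of $\Pi$ solves (4). Take an infoset $x$ of minimal depth with $d(x,\cdot)\ne0$. Then the last sum in (4) vanishes and $\sum_bd(x,b)=0$.

If $W_x>0$, the remaining system is strictly diagonally dominant by columns, so $d(x,\cdot)=0$. If $W_x=0$, then $d(x,\cdot)$ is a multiple of the stationary distribution of $Q_x$, and the zero sum again forces $d(x,\cdot)=0$. Both cases are contradictions. So (1) is a nonsingular linear system on the affine hull of $\Pi$, and Cramer's rule gives the lemma. ∎

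The argument also covers nonnegative weights, provided that at each $x$ either $W_x>0$ or $Q_x(a,b)>0$ for all $a\ne b$.

### B.2 Proof of Lemma 4

Write $\psi_{xa\to v}=I-\phi_{xa\to v}$. Let $P_x$ be the distribution on $\mathcal V^x$ obtained by drawing actions independently according to $\mu^\star$. It has full support, and we denote its mean by $\mu^{\star,x}$. Define $C_x(\mu)=E_{\succeq x}\mu-\mu(x)\mu^{\star,x}$. As maps on $\Pi$,
$$C_x=\sum_{a}\sum_{v}P_x(v)\,\psi_{xa\to v},\qquad \sum_{v:\,v(x,a)=1}P_x(v)\,\psi_{xa\to v}=\mu^\star(a|x)\sum_{x'\in\mathcal C(x,a)}C_{x'} .$$

For each $a$, the left side of the second identity is a part of the sum in the first. Replace one half of that part by one half of the right side. By induction from the leaves, $C_x$ is then a combination of all the $\psi$'s triggered in the subtree of $x$, with strictly positive coefficients. Finally, $\sum_{x\in\mathcal X_1}C_x(\mu)=\mu-\mu^\star$. ∎

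### B.3 Proof of Theorem 5

By (1), each player's potential is conserved:
$$\dot\Psi=\sum_\phi w_\phi\langle\mu-\phi\mu,\ell\rangle=0.$$

Let $\mathcal L$ be player 1's loss and let $(\mu^\star,\nu^\star)$ be the fully mixed equilibrium. A linear function optimized in the relative interior of a polytope is constant on it. Hence $\mathcal L(\mu,\nu^\star)=\mathcal L(\mu^\star,\nu)$ for all $\mu,\nu$. With $\alpha^1,\alpha^2$ from Lemma 4, the quantity $S=\langle\alpha^1,R^1\rangle+\langle\alpha^2,R^2\rangle$ satisfies
$$\dot S=\big[\mathcal L(\mu,\nu)-\mathcal L(\mu^\star,\nu)\big]-\big[\mathcal L(\mu,\nu)-\mathcal L(\mu,\nu^\star)\big]=0 .$$

So the sets $K_m=\{\Psi_1\le m,\ \Psi_2\le m,\ S\ge-m\}$ are invariant, and they exhaust the state space. On $K_m$ all coordinates are bounded above. Since every coefficient of $S$ is positive, they are also bounded below. Thus $K_m$ is compact, and every orbit is bounded.

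If both flows are conservative, then $\rho_1\rho_2\,dR^1dR^2$ is an invariant measure that is finite on $K_m$. Poincaré recurrence on each $K_m$ completes the proof. ∎

## Appendix C. Proof of Theorem 6

The case $H=1$ is Theorem 3.

### C.1 The case $H=A=2$

The subtrees of different first-layer infosets evolve independently, so their densities multiply. We may therefore assume a single root $x$. Write $\bar a$ for the action other than $a$, and let $u_a=Q_x(a,\bar a)$. Then $\mu(x,a)=u_{\bar a}/(u_1+u_2)$. We claim that $\rho=u_1+u_2$ is invariant.

Fix $x'\in\mathcal C(x,a)$ and let $\pi(\cdot|x')$ be the conditional policy at $x'$. Let $s_a$ be the total weight of the modifications triggered at $(x,a)$ that keep $a$, and let $s_a(b)$ be the part that plays $b$ at $x'$. Let $m(b)$ be the fraction of $u_{\bar a}$ that plays $b$ at $x'$. Using $\mu(x,\bar a)u_{\bar a}=\mu(x,a)u_a$ in (4), we obtain
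$$\pi(b|x')=\frac{u_a\,m(b)+s_a(b)+Q_{x'}(\bar b,b)}{u_a+s_a+Q_{x'}(1,2)+Q_{x'}(2,1)} .$$

This is unchanged when all weights triggered at $(x,a)$ or at $x'$ are multiplied by a common factor. Put $\lambda_{x'}=\sum_b\pi(b|x')\ell(x',b)$. It follows that
$$\sum_{\phi\text{ at }(x,a)\text{ or at }x'}\frac{\partial\lambda_{x'}}{\partial R_\phi}=0. \tag{5}$$

For $\phi$ triggered at $(x,a)$, we have $(\rho Y_\ell)_\phi=u_{\bar a}\big(\sum_{x'\in\mathcal C(x,a)}\lambda_{x'}+\text{const}\big)$. For $\phi$ replacing $\bar b$ by $b$ at $x'\in\mathcal C(x,a)$, we have $(\rho Y_\ell)_\phi=u_{\bar a}(\lambda_{x'}-\ell(x',b))$. In both cases $u_{\bar a}$ does not depend on $R_\phi$. Multiplying (5) by $u_{\bar a}$ and summing over $a$ and $x'$ gives $\operatorname{div}(\rho Y_\ell)=0$.

### C.2 The remaining cases

**Step 1: Pruning.** We first show that conservativity passes to any set of infosets that is closed under taking ancestors.

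Consider losses supported on such a set. Each modification restricts either to a modification of the pruned tree or to the identity, and has the same regret as its restriction. By (4), the restricted policy depends only on the total weight of each restriction.

Embed the pruned state space by splitting each weight equally among its preimages, and by giving weight 1 to the modifications that restrict to the identity. This affine embedding intertwines the vector fields. By the chain rule, it also preserves their divergences. So an invariant density pulls back to an invariant density.

**Step 2: Two small trees.** Fix a first-layer infoset $x$, an action $a_0$, and a child $x'\in\mathcal C(x,a_0)$. It suffices to treat two pruned trees.

- **Tree I** ($A\ge3$, $H\ge2$). Keep $x$ and $x'$. Call action 1 at $x'$ *good*, and call the other $n=A-1\ge2$ actions at $x'$ *twins*.
- **Tree II** ($A=2$, $H\ge3$). Keep $x$, $x'$, and one child $x_j$ of $(x',j)$ for $j=1,2$. Call one action at each $x_j$ *good* and the other *bad*. The two branches at $x'$ are the *twins*.

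Let $y=\mu(x,a_0)$, and let $y\pi$ be the total probability of the good sequences. Let $Y_1$ and $Y_2$ be the fields (2) for the linear losses $\mu\mapsto-y$ and $\mu\mapsto-y\pi$.

For $q\in(0,1)$, let $\mathcal S_q$ consist of the states that are invariant under permutations of the twins and of the root actions other than $a_0$, and that satisfy the following condition.

- In Tree I, each modification from one twin to another has weight $q$.
- In Tree II, among the modifications triggered at $(x',j)$ that end in a good action, the one that changes branch has a fraction $q$ of the weight. The same holds for those that end in a bad action.

Both fields are tangent to $\mathcal S_q$, since the losses do not distinguish the twins. Forget the twin-to-twin weights in Tree I, and record only the two totals at $(x',j)$ in Tree II. This identifies every $\mathcal S_q$ with a single space $\mathcal S$.

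Summing (4) over the twins shows that, for twin-symmetric weights, the policy does not depend on the forgotten data. Hence $y$, $\pi$, and the two fields on $\mathcal S$ do not depend on $q$.

**Step 3: A consequence of conservativity.** Let $u=\sum_{a\ne a_0}Q_x(a_0,a)$. The field $Y_1$ rescales the weights leaving $a_0$ by one common factor and the weights entering $a_0$ by another. It fixes the total weight and all other weights.

We may thus use coordinates $(u,\xi)$ on $\mathcal S$. Here $\xi$ lists the total weight, the log-ratios among the entering weights, and the log-weights that neither enter nor leave $a_0$. Then $Y_1\xi=0$ and $Y_1u=-yu\ne0$. For fixed $\xi$, the variable $u$ ranges over an interval, all weights are affine in $u$, and $y,\pi$ are rational in $u$.

On $\mathcal S$, each coordinate of $Y_2$ is a constant-coefficient combination of $1$, $y$ and $y\pi$. The total weight is conserved. So each component of $Y_2\xi$ is such a combination too.

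Suppose $\rho$ is an invariant density. Let $D_q$ be the divergence of $Y_2$ in the full state space, evaluated on $\mathcal S_q$. For $q\neq q'$, put
$$\chi=\log\rho|_{\mathcal S_q}-\log\rho|_{\mathcal S_{q'}} .$$
The divergence of $Y_1$ involves only the weights triggered at $x$, so it does not depend on $q$. Hence $Y_1\chi=0$, and $\chi$ is a function of $\xi$ alone. Also $Y_2\chi=D_{q'}-D_q$. Therefore, for each fixed $\xi$,
$$D_q-D_{q'}\in\operatorname{span}\{1,\ y,\ y\pi\}\quad\text{as functions of }u. \tag{6}$$

**Step 4: The divergence.** Write $\mu=\mu^{\rm s}+\mu^{\rm a}$, where $\mu^{\rm s}$ is the average of $\mu$ over permutations of the twins. The coordinates of $Y_2$ are linear in $\mu$, so $D_q=D_q^{\rm s}+D_q^{\rm a}$ accordingly.

At a symmetric state, $\partial\mu^{\rm s}/\partial w_\phi$ is the derivative of $\mu$ in the twin-symmetrized direction. By Step 2 it does not depend on $q$, nor, in Tree II, on whether $\phi$ changes branch. In Tree I, the twin-to-twin coordinates of $Y_2$ vanish identically. So $D_q^{\rm s}$ is a rational function of $u$ that does not depend on $q$.

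Modifications triggered at $x$ do not contribute to $D_q^{\rm a}$. Below we write $W=W_{x'}$, which is $u$ plus a function of $\xi$, and $\pi_j=\mu(x',j)/y$.

*Tree I.* Only the modifications $j\to1$ from a twin $j$ contribute. Such a modification has $Y_2$-coordinate $y\pi_j$. Let $r_j$ be its weight, which equals a common value $r$ on $\mathcal S_q$. By (4), the product $(W+r_j+nq)\pi_j$ is the same for all twins, even when the $r_j$ differ. So for each twin $j'\ne j$,
$$\frac{\partial(\pi_j-\pi_{j'})}{\partial\log r_j}=-\frac{r\,\pi_j}{W+r+nq}.$$
Averaging over all twins $j'$ and summing over $j$ gives
$$D_q^{\rm a}=-\frac{n-1}{n}\cdot\frac{r\,y\,(1-\pi)}{W+r+nq}. \tag{7}$$

*Tree II.* Let $h$ be the total weight triggered at $(x',j)$, and let $m$ be the fraction of it that ends in a good action. Define $b$ and $m'$ in the same way for the modifications triggered at $x_j$. Let $y\gamma_j$ be the probability of the good sequence in branch $j$. Put $\Delta=\pi_1-\pi_2$ and $\Theta=\gamma_1-\gamma_2$.

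Take $\phi$ triggered at $(x',1)$ or at $x_1$, and let $o_\phi\in\{0,1\}$ indicate whether it ends in a good action. Its $Y_2$-coordinate is $y(o_\phi\pi_1-\gamma_1)$, whose $\mu^{\rm a}$ part is $\frac y2(o_\phi\Delta-\Theta)$. Differentiate (4) with respect to $R_\phi$ and subtract the equations of the two branches:
$$(W+2qh)\,\partial_\phi\Delta=-w_\phi\,\mathbf 1\{\phi\text{ changes branch}\},$$
$$(W+h+b)\,\partial_\phi\Theta=\big((1-2q)hm+bm'\big)\,\partial_\phi\Delta+\tfrac12w_\phi(\pm o_\phi-\pi).$$
The sign is negative when $\phi$ changes branch and positive otherwise.

The first equation gives $\sum_\phi\partial_\phi\Delta=-qh/(W+2qh)$ and $\sum_\phi o_\phi\partial_\phi\Delta=-qhm/(W+2qh)$. The two branches contribute equally, so
$$D_q^{\rm a}=\frac{y\,qhb\,(m'-m)}{(W+2qh)(W+h+b)}+\frac{y\,(c_1+c_2\pi)}{W+h+b}, \tag{8}$$
where $c_1,c_2$ do not depend on $u$.

**Step 5: Contradiction.** Fix $\xi$, with $m\ne m'$ in Tree II. By (7) and (8), for all but finitely many $q$, the function $D_q$ has a pole at $W=-r-nq$ in Tree I, or at $W=-2qh$ in Tree II. Its other poles, and those of $y$ and $y\pi$, lie in a finite set independent of $q$.

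For generic $q\neq q'$, the difference $D_q-D_{q'}$ therefore has a pole outside that set. Rational functions that agree on an interval agree identically, so this contradicts (6). ∎

## Appendix D. Proof of Theorem 7

We reduce self-play to a seven-dimensional system with parameters. We find an attracting cycle for limiting values of the parameters, and then perturb to values that occur in the game.

### D.1 Reduction to seven dimensions

Introduce $L\in\mathbb R^2$ with
$$\dot L=\big(y-\tfrac12,\ \varepsilon(\pi_1-p)\big). \tag{9}$$
At a binary infoset $j$, the log-odds of $\nu_j$ is the difference of the two log-weights. By (2) and (3), its derivative is $\langle\kappa_j,\dot L\rangle$. So it equals $\beta_j+\langle\kappa_j,L\rangle$ for a constant $\beta_j$. Define player 2's log-partition function
$$F(L)=\sum_j\log\big(1+e^{\beta_j+\langle\kappa_j,L\rangle}\big), \tag{10}$$
and put $g_1=-\partial_1F$ and $g_2=-\varepsilon\,\partial_2F$.

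Up to a term independent of $\mu$, player 1's loss is $-g_1y-g_2\pi_1$. The regrets of the modifications $-\to+$, $+\to-$, $1\to2$, $2\to1$ and $3\to1$ therefore evolve by
$$\dot z_+=g_1(1-y),\quad \dot z_-=-g_1y,\quad \dot z_1=-g_2\pi_1,\quad \dot z_2=g_2\pi_2,\quad \dot z_3=g_2\pi_3 . \tag{11}$$
Every other regret is a sum of some of these. Hence $w_\phi=\omega_\phi e^{l_\phi(z)}$, for fixed linear forms $l_\phi$ and constants $\omega_\phi$.

Equations (9) and (11) form a closed system in $(z,L)\in\mathbb R^7$, with parameters $\omega$ and $F$. It is defined for any smooth $F$. By the last remark in Appendix B.1, it is also defined and smooth in $\omega\ge0$ whenever some root trigger has positive weight. Direct differentiation gives two conserved quantities:
$$\Psi=\sum_\phi w_\phi,\qquad \mathcal E=F(L)-\tfrac12(z_++z_-)-(1-p)z_1-p(z_2+z_3).$$

### D.2 Limiting parameters

Choose $\omega$ so that only the following weights are nonzero.

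| Modification | Weight |
|---|---|
| root trigger to the policy $(+,1)$ | $w_+=e^{z_++z_2+z_3}$ |
| $+\to-$ | $w_-=e^{z_-}$ |
| $1\to2$ and $1\to3$ | $a/2$ each, where $a=e^{z_1}$ |
| $i\to1$, for $i=2,3$ | $r_i=e^{z_i}$ |

The fixed point is determined by
$$y=\frac{w_+}{w_++w_-},\qquad (w_++r_i)\,\pi_i=\frac a2\,\pi_1\quad(i=2,3). \tag{12}$$

Next take
$$F(L)=\Gamma(L_1)\cosh L_2-\delta\,k(L_1)\sinh L_2,\qquad \Gamma(L_1)=e^{\cosh L_1}. \tag{13}$$
Here $k$ is a polynomial in $\cosh L_1$ and $\delta>0$ is small. Both are chosen below.

Work on the level set $\Psi=1$. Put
$$\theta=\log\frac{w_+}{w_-},\qquad s=(z_1,z_2,z_3),\qquad c=1-a-r_2-r_3,\qquad f=(-\pi_1,\pi_2,\pi_3).$$
Then $w_+=cy$, so $f$ is a function of $(y,s)$. With $V(\theta)=\log\cosh(\theta/2)$, the system becomes
$$\begin{aligned}\dot\theta&=-\partial_1F-\varepsilon(1-\pi_1)\,\partial_2F, &\dot L_1&=V'(\theta),\\ \dot s&=-\varepsilon f\,\partial_2F, &\dot L_2&=\varepsilon(\pi_1-p).\end{aligned} \tag{14}$$
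Its energy is $\mathcal E=F(L)+V(\theta)+U(s)+\log2$, where
$$U(s)=-\log c-(1-p)z_1-\big(p-\tfrac12\big)(z_2+z_3).$$

The subspace $z_2=z_3$ is invariant. On it we write $r=r_2=r_3$, and (12) gives
$$\pi_1=1-\frac a\Sigma,\qquad \pi_2=\pi_3=\frac a{2\Sigma},\qquad \Sigma=w_++r+a. \tag{15}$$
Our base point $s^0$ is $a=\frac13$, $r=\frac16$. There $c=\frac13$ and $\Sigma=(2y+3)/6$.

### D.3 Averaging

For $\varepsilon=0$ and $L_2=0$, the pair $(L_1,\theta)$ moves around a closed curve $\Gamma(L_1)+V(\theta)=e+E$, where $E>0$. A bar denotes the time average over the curve.

The signed square roots of $\Gamma-e$ and of $V$ are smooth coordinates on the plane. In them the curve is $(\sqrt E\cos\varphi,\sqrt E\sin\varphi)$. The motion is Hamiltonian, so $dt=\mathsf j\,d\varphi$, where the smooth positive function $\mathsf j$ is half the Jacobian of $(L_1,\theta)$ with respect to these coordinates. Thus, for smooth $G$,
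$$\overline G=\int_0^{2\pi}G\,\mathsf j\,d\varphi\Big/\int_0^{2\pi}\mathsf j\,d\varphi . \tag{16}$$
This is a smooth even function of $\sqrt E$. As $E\to0$, it tends to the value of $G$ at the origin, and $\partial_E\overline G$ stays bounded. Time averages are also invariant under $\theta\mapsto-\theta$, that is, under $y\mapsto1-y$.

Fix a small $E>0$. Set $p=\overline{\pi_1}$ at $s^0$, so that $p\to\frac12$ as $E\to0$. Restrict (14) to the level set of $\mathcal E$ containing this curve with $(s,L_2)=(s^0,0)$.

The slow variables $I=(s,L_2)$ are coordinates near $I^0=(s^0,0)$ on the transverse section $\{\theta=0,\ L_1>0\}$. The return map is smooth in $(I,\varepsilon)$ and has the form
$$I\mapsto I+\varepsilon\,T(I)\,\mathsf A(I)+O(\varepsilon^2),\qquad \mathsf A=\big(-\overline{f\,\partial_2F},\ \overline{\pi_1}-p\big).$$
The period $T$ and the averages refer to the $\varepsilon=0$ orbit through $I$.

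Suppose $\mathsf A(I^0)=0$ and $\mathsf J=D\mathsf A(I^0)$ is invertible. Apply the implicit function theorem to the displacement divided by $\varepsilon$. This gives a fixed point $I^0+O(\varepsilon)$, at which the return map has derivative
$$\mathrm{Id}+\varepsilon T\mathsf J+O(\varepsilon^2). \tag{17}$$
If all four eigenvalues of $\mathsf J$ have negative real part, the fixed point is hyperbolic and attracting for small $\varepsilon>0$.

At $L_2=0$ we have $\mathsf A=(\delta\,\overline{kf},\ \overline{\pi_1}-p)$, averaged over the curve with parameter $E+U(s^0)-U(s)$. By (15), $\mathsf A(I^0)=0$ as soon as
$$\overline k=0,\qquad \overline{k/\Sigma}=0. \tag{18}$$

### D.4 The eigenvalues of $\mathsf J$

Assume (18). The matrix $\mathsf J$ commutes with the exchange of $z_2$ and $z_3$. So it splits into one antisymmetric eigenvalue and a $3\times3$ block $\mathsf J_{\rm sym}$.

**The antisymmetric eigenvalue.** In the direction $(0,1,-1)$ of $s$, the functions $c$, $U$ and $\pi_1$ are stationary. By (12), the derivative of $\pi_2$ in this direction is
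$$-\frac{r\,\pi_2}{\Sigma-a}=-\frac r2\Big(\frac1{\Sigma-a}-\frac1\Sigma\Big).$$
Using (18), the eigenvalue is
$$-\delta\,\frac r2\;\overline{k/(\Sigma-a)}. \tag{19}$$

**The symmetric block.** Use $(z_1,z_2)$ as coordinates on $z_2=z_3$. From now on $f=(-1,0)+\frac a\Sigma(1,\frac12)$, and $\nabla$ is the gradient in these two coordinates at fixed $y$. Define
$$\mathbf b=\overline{\Gamma f},\qquad \mathbf h=\overline{\nabla\pi_1}-(\partial_E\overline{\pi_1})\,\nabla U,\qquad \mathsf N=\overline{k\,\nabla f}-(\partial_E\overline{kf})\,(\nabla U)^\top ,$$
where $\nabla f$ is the Jacobian matrix of $f$. When $\delta=0$, the function $F$ is even in $L_2$. Hence, apart from $O(\delta)$ terms in the last column,
$$\mathsf J_{\rm sym}=\begin{pmatrix}\delta\mathsf N&-\mathbf b\\ \mathbf h^\top&0\end{pmatrix}.$$

At $y=\frac12$ we have $\pi_1=1-2a/(1+a)$. So as $E\to0$,
$$\overline{\nabla\pi_1}\to\big(-\tfrac38,\,0\big),\qquad \nabla U=(p,\,2-2p)\to\big(\tfrac12,\,1\big),\qquad \mathbf b\to e\,\big(-\tfrac12,\,\tfrac14\big).$$
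In particular $\nabla U\cdot\mathbf b\to0$. Since $\partial_E\overline{\pi_1}$ is bounded, $\mathbf h\cdot\mathbf b\to3e/16$.

Fix $E$ so small that $\mathbf h\cdot\mathbf b>0$ and that $\overline{\nabla\pi_1}$ and $\nabla U$ are linearly independent. Choose $\mathbf u\perp\mathbf b$ and $\mathbf v\perp\mathbf h$ with $\mathbf u\cdot\mathbf v=1$. These choices do not depend on $k$ or $\delta$. Moreover $\mathbf v\cdot\nabla U\ne0$, since otherwise $\mathbf v$ would be orthogonal to both $\nabla U$ and $\overline{\nabla\pi_1}$.

At $\delta=0$, the block has the simple eigenvalues $0$ and $\pm i\sqrt{\mathbf h\cdot\mathbf b}$. Its left and right null vectors are $(\mathbf u,0)$ and $(\mathbf v,0)$. For small $\delta$, it therefore has a nonreal conjugate pair and the real eigenvalue
$$\delta\,\Lambda(k)+O(\delta^2),\qquad \Lambda(k)=\mathbf u^\top\mathsf N\,\mathbf v . \tag{20}$$

**The trace of the symmetric block.** Suppose $\Lambda(k)\ne0$ and $\delta>0$ is small. Then $\mathsf J_{\rm sym}$ is invertible, so (17) applies to a periodic orbit in the subspace $z_2=z_3$.

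On this six-dimensional subspace of $\mathbb R^7$, use the linear coordinates $(\log w_+,\log w_-,\log a,\log r,L_1,L_2)$. The velocity of $L$ does not depend on $L$. The other four velocities are
$$g_1(1-y)+g_2\frac a\Sigma,\qquad -g_1y,\qquad -g_2\Big(1-\frac a\Sigma\Big),\qquad g_2\frac a{2\Sigma}.$$
The $g_1$ terms cancel in the divergence, which equals
$$g_2\,\frac a{\Sigma^2}\Big(-w_++(w_++r)-\frac r2\Big)=g_2\,\frac{ar}{2\Sigma^2}.$$

Along the periodic orbit, $g_2=\varepsilon\delta k+O(\varepsilon^2)$. By Liouville's formula, the determinant of the linearized flow over one period is
$$1+\varepsilon T\delta\,\frac{ar}2\;\overline{k/\Sigma^2}+O(\varepsilon^2).$$
The flow direction and the two independent conserved quantities account for three eigenvalues equal to 1. So this is also the determinant of the derivative of the symmetric return map. Comparing with (17) gives
$$\operatorname{tr}\mathsf J_{\rm sym}=\delta\,\frac{ar}2\;\overline{k/\Sigma^2}. \tag{21}$$

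### D.5 Choice of $k$

**Lemma D.1 (Independence).** *The five linear functionals*
$$\overline k,\qquad \overline{k/\Sigma},\qquad \overline{k/\Sigma^2},\qquad \overline{k/(\Sigma-a)},\qquad \Lambda(k)$$
*are linearly independent on the polynomials in $\cosh L_1$.*

*Proof.* Write $k=K(\cosh L_1)$. The functionals are continuous in the $C^1$ norm of $K$ on a compact interval. So any linear relation that holds for polynomials holds for all smooth $K$.

We first show that a relation cannot involve $\Lambda$. Let $G=\mathbf u\cdot f$. Then
$$\Lambda(k)=\overline{k\,(\mathbf v\cdot\nabla G)}-(\mathbf v\cdot\nabla U)\,\partial_E\overline{kG}.$$
The function $G$ is a nonzero combination of $1$ and $1/\Sigma$, and $\overline{\Gamma G}=\mathbf u\cdot\mathbf b=0$. So $G$ is not constant, and it is strictly convex or strictly concave in $y$. The $\Gamma$-weighted time average of $y$ is $\frac12$. Jensen's inequality gives $G|_{y=1/2}\ne0$.

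Take $k_m=(\Gamma-e)^m$, which equals $E^m\cos^{2m}\varphi$ on the curve. By (16), uniformly in $m$,
$$\partial_E\overline{k_mG}=\frac mE\,\overline{k_mG}+O(\overline{k_m}).$$
As $m\to\infty$, the weight $k_m$ concentrates at $\theta=0$, so $\overline{k_mG}/\overline{k_m}\to G|_{y=1/2}$. Hence $|\Lambda(k_m)|/\overline{k_m}\to\infty$. The other four functionals are $O(\overline{k_m})$, so the coefficient of $\Lambda$ in any relation is zero.

A relation among the other four says that $\overline{k\,Z(y)}=0$ for all $k$, where $Z$ is a combination of $1$, $\Sigma^{-1}$, $\Sigma^{-2}$ and $(\Sigma-a)^{-1}$. By symmetry, the same holds for $Z(y)+Z(1-y)$. On the curve, this sum is a continuous function of $\cosh L_1$. By Weierstrass approximation it vanishes on the curve, and hence identically as a rational function.

The possible poles of $Z(y)$ are $-\frac32$ and $-\frac12$, while those of $Z(1-y)$ are positive. So $Z$ has no poles. It is therefore constant, and then zero. ∎

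By Lemma D.1, we can choose a polynomial $k$ that satisfies (18) and
$$\frac r2\;\overline{k/(\Sigma-a)}=1,\qquad \Lambda(k)=-1,\qquad \frac{ar}2\;\overline{k/\Sigma^2}=-3 .$$
By (19), (20) and (21), all four eigenvalues of $\mathsf J$ then have real part $-\delta+O(\delta^2)$.

The expansion $\Gamma(L_1)=\sum_{i\in\mathbb Z}\Gamma_ie^{iL_1}$ has all $\Gamma_i>0$, while the corresponding expansion of $k$ is finite. So for small $\delta$, the function (13) has the form
$$F(L)=\sum_{\kappa\in\mathbb Z\times\{\pm1\}}t_\kappa\,e^{\langle\kappa,L\rangle},\qquad t_\kappa>0. \tag{22}$$
Fix $\delta>0$ so small that (22) holds and the four real parts are negative. Then fix $\varepsilon>0$ small. By (17), the limiting system has a periodic orbit that is hyperbolic and attracting within a five-dimensional level set of $(\Psi,\mathcal E)$. The probability $y$ is not constant along it.

### D.6 Return to the game

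At a point of the cycle with $\theta\ne0$, the level-set equation can be solved for $\theta$. So the $L$-coordinates of points in the basin of attraction cover an open subset of $\mathbb R^2$. The cycle projects to a compact null set. Choose $(z^0,L^0)$ in the basin with $L^0$ outside that projection.

Near the cycle, $(s,L_2,\Psi,\mathcal E)$ are coordinates on the hyperplane $z_++z_2+z_3=z_-$. For fixed $\Psi$ and $\mathcal E$, the return map is a contraction of a small closed ball into its interior, in a suitable norm. The orbit of $(z^0,L^0)$ enters the interior of that ball.

These properties persist under small changes of $\omega\ge0$ and of the two levels. They also persist under changes of $F$ that are small in $C^3$ on a large compact set, and the fixed point moves continuously. So for all $(\omega,F)$ near the limiting values, the orbit of $(z^0,L^0)$ converges exponentially to a cycle on which $y$ is not constant and whose projection avoids $L^0$.

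Such parameters occur in the game (3). Put $\beta_j=\log(t_{\kappa_j}/n)$. Then (10) becomes
$$\sum_{|\kappa_1|\le J,\ \kappa_2=\pm1}n\log\Big(1+\frac{t_\kappa}n\,e^{\langle\kappa,L\rangle}\Big).$$
Letting $n\to\infty$ and then $J\to\infty$, this converges to (22) with all derivatives on compact sets. Fix suitably large $J$ and $n$, and take $\omega$ strictly positive and close to its limiting value.

With $(z^0,L^0)$ held fixed, the parameters $\omega$ and $\beta$ are continuous functions of the players' initial states, and every positive $\omega$ and every $\beta$ arise this way. So a nonempty open set of initial states gives parameters with the property above.

Player 1's state is an affine function of $z$. Player 2's state is a smooth function of $L$, because the sum of the two weights at each of its infosets is conserved. This proves the first claim of Theorem 7. Player 2's policy is a continuous injective function of $L$, and the projection of the limiting cycle avoids $L^0$. This proves the second claim. ∎
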